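\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\nindep}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}

\title{An Elementary Proof of the Criteria for Identifying\\ Causal Relations under Markov Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
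Observational data generally determine a causal directed acyclic graph (DAG) only up to Markov equivalence. Fang, Liu, Geng, Zhu and He characterized when a treatment causes a target in all, some or none of the equivalent DAGs, both graphically and through a few local d-separation queries. We give a short proof of these characterizations in full generality. It assumes only the description of Markov equivalence by skeletons and v-structures, and uses no chordal graphs, chain components or orientation rules. We first construct the DAGs we need by deleting sinks. We then show that the parents of the treatment, together with an arbitrary set of its siblings, separate it from the target exactly when that set contains the critical set. Each local criterion follows by substituting a particular set of siblings into this equivalence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in artificial intelligence turn on whether one variable influences another. To build a counterfactually fair predictor, for instance, one looks for features that are unaffected by a sensitive attribute \citep{zuo}.

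In a causal directed acyclic graph (DAG), a treatment $X$ is a \emph{cause} of a target $Y$ when a directed path leads from $X$ to $Y$. Conditional independencies reveal only the Markov equivalence class of the DAG, which is summarized by a completed partially directed acyclic graph (CPDAG). Accordingly, $X$ is called a \emph{definite cause}, a \emph{definite non-cause} or a \emph{possible cause} of $Y$ if it is a cause in all, in none, or in some but not all of the DAGs in the class.

\citet{fang} gave two ways to tell these cases apart without listing the class. The first is a graphical criterion, stated in terms of a set of neighbors of $X$ called the critical set (their Theorem~1). The second is a family of local criteria, which need only the neighborhood of $X$ and some d-separation queries (their Theorems~2--4 and Corollary~1). The latter yield a sound and complete local algorithm (their Theorem~5). The proofs draw on the structure theory of CPDAGs, and each local criterion has its own argument.

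In this paper, we derive all of these results directly from the fact that DAGs are equivalent exactly when they share their skeleton and v-structures. There are two simplifications. First, one induction on sinks replaces the structure theory. Second, one separation theorem replaces the separate arguments for the local criteria. It says that, for every set $\bZ$ of siblings of $X$ in a CPDAG $\cG^*$,
\[
X\indep Y\mid pa(X,\cG^*)\cup\bZ
\quad\Longleftrightarrow\quad
\bZ\text{ contains the critical set.}
\]

Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:anatomy} treats the graphical criterion, Section~\ref{sec:local} the local criteria, and Section~\ref{sec:algo} the algorithm. Section~\ref{sec:conclusion} concludes. Graph terminology is collected in Appendix~\ref{app:graph}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries and Related Work}\label{sec:prelim}

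We write $pa(U,\cG)$, $ch(U,\cG)$, $sib(U,\cG)$ and $adj(U,\cG)$ for the parents, children, siblings and neighbors of a vertex $U$ in a graph $\cG$. Throughout, $\cG^*$ is an arbitrary CPDAG, $X$ and $Y$ are distinct vertices, and
\[
\bP=pa(X,\cG^*),\qquad \bS=sib(X,\cG^*).
\]

\subsection{Causal DAG Models}

A path in a DAG is \emph{active} given a set $\bW$ if its endpoints and non-colliders lie outside $\bW$ and each of its colliders has a descendant in $\bW$. The \emph{d-separation} $X\indep Y\mid\bW$ means that no path between $X$ and $Y$ is active given $\bW$. In particular it holds when $Y\in\bW$, as in \citet{fang}.

DAGs with the same d-separations are \emph{Markov equivalent}. The one result we use without proof is the theorem of \citet{verma}: \emph{two DAGs on the same vertex set are Markov equivalent if and only if their skeletons coincide and their v-structures coincide.}

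The CPDAG $\cG^*$ of an equivalence class has the common skeleton, and an edge is directed in it exactly when all DAGs in the class orient that edge the same way. We denote the class by $[\cG^*]$ and call its DAGs \emph{members}. By definition, every member $\cG$ satisfies $\bP\subseteq pa(X,\cG)\subseteq\bP\cup\bS$. Also by definition, a path is partially directed in $\cG^*$ exactly when each of its edges, taken separately, points forward in some member. Finally, both edges of a v-structure are directed in $\cG^*$, which gives the following observation.
\begin{itemize}
\item[$(*)$] If $U-W$ in $\cG^*$ and $U\to W$ in a member $\cG$, then every other parent of $W$ in $\cG$ is adjacent to $U$.
\end{itemize}

\subsection{Related Work}

The characterization of definite non-causes by partially directed paths is well known \citep[see, e.g.,][]{perkovic}. For definite causes, \citet{roumpelaki} proved that the graphical condition is sufficient, and \citet{fang} proved that it is necessary. \citet[Lemma~1]{chen} gave a closely related criterion.

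The proof of the graphical criterion in \citet{fang} combines two earlier results. One is the lemma on critical sets of \citet[Lemma~2]{fanghe}. The other is the description of the possible parent sets of a vertex by \citet[Lemma~3.1]{maathuis}, which rests on the chain graph structure of CPDAGs and the chordality of their components \citep{meek,andersson}. For the local criteria, \citet{fang} add path lemmas from \citet{colombo} and \citet{perkovic}, a decomposition of the critical set along a chain component (their Proposition~4), and two case analyses of the paths leaving $X$. None of this is assumed here. The parts we need are proved in Lemmas~\ref{lem:sink}--\ref{lem:path}.

\citet{zuo} extended the graphical criterion to graphs with background knowledge, following the same outline, and \citet{zheng} extended the local criteria. Lemma~2 of \citet{zheng} is the closest precedent we know for our Theorem~\ref{thm:sep}. It relates the critical set to d-separation by possible parent sets of $X$. Theorem~\ref{thm:sep} is restricted to CPDAGs but allows every set of siblings, which is why it covers all the local criteria at once.

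Our tools have precedents as well. Removing sinks one at a time is the method of \citet{dor}, and \citet{burkovskaya} use deletion and reattachment of sinks to study ancestral relations shared by a class. The reversal in the proof of Lemma~\ref{lem:sink} is akin to the covered edge reversals of \citet{chickering}. That lemma can be viewed as a counterpart of the theorem of \citet{dirac} that an incomplete chordal graph has two non-adjacent simplicial vertices.

\section{An Anatomy of Equivalence Classes}\label{sec:anatomy}

In this section, we construct members with prescribed parents of $X$ and then read the types of causal relations from the critical set.

\subsection{Sinks and Parent Sets}

Call a vertex a \emph{potential sink} if it is a sink in at least one member.

\begin{lemma}\label{lem:sink}
Suppose that the potential sinks are pairwise adjacent. If $T$ is a potential sink and $T\to U$ in some member, then $U$ is a potential sink.
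\end{lemma}

Given a clique, either some member has a sink outside it, which we can delete, or Lemma~\ref{lem:sink} applies. This dichotomy proves the next lemma.

\begin{lemma}\label{lem:parent}
Let $\bK\subseteq adj(X,\cG^*)$ be a clique, possibly empty. Suppose that each vertex of $\bK$ has a partially directed path to $X$ in $\cG^*$ that stays inside $\bK\cup\{X\}$. Then $pa(X,\cG)=\bP\cup\bK$ for some member $\cG$.
\end{lemma}

Every clique $\bK\subseteq\bS$ meets the hypothesis, and this case is the nontrivial direction of \citet[Lemma~3.1]{maathuis}. We allow longer paths so that the lemma also excludes a triangle $X\to W\to U-X$ or $X\to W-U-X$ in $\cG^*$. No other part of the chain graph property will be needed.

\subsection{Graphical Criteria for Types of Causal Relations}

\begin{definition}[Critical Set; \citealp{fanghe}]
The critical set $\bC$ of $X$ with respect to $Y$ is the set of second vertices of the chordless partially directed paths from $X$ to $Y$ in $\cG^*$.
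\end{definition}

The second vertex of such a path is the only one adjacent to $X$, and it may be $Y$ itself. Note that $\bC\subseteq\bS\cup ch(X,\cG^*)$.

\begin{definition}[Explicit and Implicit Causes; \citealp{fang}]
A definite cause $X$ of $Y$ is explicit if one and the same path from $X$ to $Y$ is directed in every member. Otherwise it is implicit.
\end{definition}

The following two facts are standard \citep[cf.][]{perkovic,fanghe}, and we include their short proofs.

\begin{lemma}\label{lem:path}
Let $\cG$ be a member.
\begin{enumerate}
\item[(i)] Every directed path from $X$ to $Y$ in $\cG$ meets $\bC\cap ch(X,\cG)$.
\item[(ii)] If the first edge of a chordless partially directed path of $\cG^*$ points forward in $\cG$, then the whole path is directed in $\cG$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:parent} and~\ref{lem:path} give the graphical criteria.

\begin{theorem}\label{thm:graph}
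The vertex $X$ is
\begin{enumerate}
\item[(a)] a definite non-cause of $Y$ if and only if $\bC=\emptyset$;
\item[(b)] an explicit cause of $Y$ if and only if $\bC\not\subseteq\bS$;
\item[(c)] a definite cause of $Y$ if and only if $\bC\not\subseteq\bS$ or $\bC$ is not a clique.
\end{enumerate}
\end{theorem}

Since $\bC\not\subseteq\bS$ means $\bC\cap ch(X,\cG^*)\neq\emptyset$, part (c) is Theorem~1 of \citet{fang}.

\begin{example}\label{ex}
Let $\cG^*$ have the edges $X-A$, $X-B$, $X-D$ and $A\to Y\leftarrow B$. Then $\bP=\emptyset$, $\bS=\{A,B,D\}$ and $\bC=\{A,B\}$. The critical set lies in $\bS$ and is not a clique, so $X$ is an implicit cause of $Y$.
\end{example}

\section{Local Characterizations from a Single Equivalence}\label{sec:local}

Each condition in Theorem~\ref{thm:graph} asks whether $\bC$ fits inside certain sets of siblings. The next theorem turns every such question into a d-separation query.

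\begin{theorem}\label{thm:sep}
For every $\bZ\subseteq\bS$, we have $X\indep Y\mid\bP\cup\bZ$ if and only if $\bC\subseteq\bZ$.
\end{theorem}

The proof takes place in one member, in which every sibling of $X$ is a child of $X$. There, an active path must be directed from its last visit to $\bS\cup\{X\}$ onward, so it can be replaced by a directed path from $X$ that avoids $\bZ$. In Example~\ref{ex}, the separating subsets of $\bS$ are $\{A,B\}$ and $\{A,B,D\}$. Neither is the parent set of $X$ in any member.

Let $\cM$ be the family of maximal cliques of the subgraph of $\cG^*$ induced by $\bS$, so that $\cM=\{\emptyset\}$ when $\bS=\emptyset$. Substituting $\emptyset$, $\bS$ and the sets in $\cM$ for $\bZ$ gives the local criteria.

\begin{theorem}\label{thm:local}
The vertex $X$ is
\begin{enumerate}
\item[(a)] a definite non-cause of $Y$ if and only if $X\indep Y\mid\bP$;
\item[(b)] an explicit cause of $Y$ if and only if $X\nindep Y\mid\bP\cup\bS$;
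\item[(c)] a definite cause of $Y$ if and only if $X\nindep Y\mid\bP\cup\bM$ for all $\bM\in\cM$;
\item[(d)] an implicit cause of $Y$ if and only if $X\indep Y\mid\bP\cup\bS$ and $X\nindep Y\mid\bP\cup\bM$ for all $\bM\in\cM$.
\end{enumerate}
\end{theorem}

Parts (a), (b) and (d) are Theorems~2, 3 and~4 of \citet{fang}. Their Corollary~1 characterizes definite causes by the disjunction of the conditions in (b) and (c). This is equivalent to (c), because explicit causes are definite.

\section{The Local Algorithm}\label{sec:algo}

Algorithm~1 of \citet{fang}, called local ITC, receives $\bP$, the subgraph induced by $\bS$, and an independence oracle. It follows the first applicable rule in this list.
\begin{enumerate}
\item If $X\indep Y\mid\bP$, report a definite non-cause.
\item If $X\nindep Y\mid\bP\cup\bS$, report an explicit cause.
\item If $X\indep Y\mid\bP\cup\bM$ for some $\bM\in\cM$, report a possible cause.
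\item Otherwise, report an implicit cause.
\end{enumerate}
We thus recover their Theorem~5.

\begin{corollary}\label{cor:algo}
If the oracle agrees with d-separation in the members of $[\cG^*]$, then local ITC reports the correct type for every pair of distinct vertices.
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}

We have obtained the graphical and local criteria of \citet{fang} from the description of Markov equivalence by skeletons and v-structures. The two kinds of criteria ask the same questions about the critical set, and Theorem~\ref{thm:sep} translates between them.

The same theorem recovers the critical set itself. If $X$ is not an explicit cause of $Y$, then $\bC\subseteq\bS$, and hence
\[
\bC=\{U\in\bS : X\nindep Y\mid\bP\cup(\bS\setminus\{U\})\}.
\]
So $|\bS|+1$ oracle queries determine the type without listing maximal cliques. These queries can have larger conditioning sets, and we make no claim about their behavior on finite samples. Our proof concerns full equivalence classes of DAGs. It does not cover hidden variables, nor background knowledge, which may forbid the reversal used for Lemma~\ref{lem:sink}.

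\appendix

\section{Graph Terminology}\label{app:graph}

Graphs are finite, have no loops, and have at most one edge between two vertices. If $U\to W$, then $U$ is a \emph{parent} of $W$ and $W$ is a \emph{child} of $U$. If $U-W$, they are \emph{siblings}. In either case they are \emph{adjacent}, or \emph{neighbors}. A \emph{clique} is a set of pairwise adjacent vertices, and the empty set counts as one. The \emph{skeleton} is the graph with all directions erased. A \emph{sink} of a DAG is a vertex without children.

A \emph{path} $\pi=(V_0,\dots,V_k)$ consists of distinct vertices, each adjacent to the next, and $\pi(V_i,V_j)$ is its part from $V_i$ to $V_j$. The path is \emph{directed} if $V_i\to V_{i+1}$ for all $i$, \emph{partially directed} if $V_i\leftarrow V_{i+1}$ for no $i$, and \emph{chordless} if only consecutive vertices are adjacent. An interior vertex $V_i$ is a \emph{collider} if $V_{i-1}\to V_i\leftarrow V_{i+1}$, and a \emph{non-collider} otherwise. A \emph{v-structure} is a path $A\to B\leftarrow D$ with $A$ and $D$ non-adjacent. The \emph{descendants} of $U$ are the vertices reached from $U$ by directed paths, including $U$ itself. Those other than $U$ are \emph{proper}. By acyclicity, a descendant of $U$ in a DAG that is adjacent to $U$ is a child of $U$.

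\section{Detailed Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sink}}

\begin{proof}
Write $N[W]=adj(W,\cG^*)\cup\{W\}$. Let $T$ be a sink of the member $\cG$, let $T\to U$ in the member $\cH$, and put $\bB=ch(T,\cH)$. For $B\in\bB$, the edge between $T$ and $B$ has opposite directions in $\cG$ and $\cH$. Applying $(*)$ in each of them gives
\begin{equation}\label{eq:twin}
N[T]\subseteq N[B]\quad\text{and}\quad pa(B,\cH)\subseteq N[T]\qquad(B\in\bB).
\end{equation}

Every proper descendant of $T$ in $\cH$ lies in $\bB$. Otherwise, let $W$ be the last exception in a topological order of $\cH$. Then $W\notin N[T]$, so by hypothesis $W$ is not a sink of $\cH$. A child of $W$ lies in $\bB$ by the choice of $W$, and then \eqref{eq:twin} gives $W\in N[T]$, a contradiction.

Hence $ch(B,\cH)\subseteq\bB\subseteq N[T]$ for each $B\in\bB$, and \eqref{eq:twin} yields $N[B]=N[T]$. Now reverse all edges out of $U$ in $\cH$. This makes $U$ a sink and so creates no directed cycle. Each reversed edge has both ends in $\bB$, so no third vertex is adjacent to just one of its ends. Such an edge belongs to no v-structure, whichever way it points. The v-structures are therefore unchanged, and the new DAG is a member.
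\end{proof}

\subsection{Proof of Lemma~\ref{lem:parent}}

\begin{proof}
We use induction on the number of vertices.

Suppose first that all potential sinks lie in the clique $\bK\cup\{X\}$, as they do when $X$ is the only vertex. By Lemma~\ref{lem:sink}, being a potential sink passes forward along partially directed paths. Since there is at least one potential sink, $X$ is one. Then so is every sibling of $X$, whence $\bS\subseteq\bK$. In a member $\cG$ in which $X$ is a sink,
\[
\bP\cup\bK\subseteq pa(X,\cG)\subseteq\bP\cup\bS\subseteq\bP\cup\bK.
\]

Suppose instead that some member $\cG$ has a sink $T\notin\bK\cup\{X\}$. Deleting $T$ from any member gives a DAG with the skeleton and v-structures of $\cG-T$. So every orientation of a remaining edge that occurs in $[\cG^*]$ also occurs in the class of $\cG-T$. It follows that $\bK$ satisfies the hypothesis in the CPDAG of $\cG-T$, and that the parent set $\bP'$ of $X$ in that CPDAG is contained in $\bP$. By induction, $X$ has parent set $\bP'\cup\bK$ in some DAG equivalent to $\cG-T$. Put $T$ back as a sink, with its parents from $\cG$. The result is acyclic and has the skeleton and v-structures of $\cG$, so it is a member. Its parent set $\bP'\cup\bK$ for $X$ must then contain $\bP$, and so equals $\bP\cup\bK$.
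\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

\begin{proof}
(i) Take a shortest directed path from $X$ to $Y$ in $\cG$ among those using only vertices of the given path. A chord would either shorten it or close a directed cycle, so it is chordless. It is partially directed in $\cG^*$, so its second vertex lies in $\bC\cap ch(X,\cG)$.

(ii) Otherwise, the first backward edge gives consecutive vertices $A\to B\leftarrow D$ in $\cG$. The path is chordless, so this is a v-structure and $B\leftarrow D$ in $\cG^*$. A partially directed path has no such edge.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}

\begin{proof}
By Lemma~\ref{lem:path}, for each member $\cG$,
\begin{equation}\label{eq:cause}
X\text{ is not a cause of }Y\text{ in }\cG\quad\Longleftrightarrow\quad\bC\subseteq pa(X,\cG).
\end{equation}

(a) By \eqref{eq:cause}, $X$ is a definite non-cause exactly when $\bC\subseteq\bP$. Since $\bC$ and $\bP$ are disjoint, this means $\bC=\emptyset$.

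(b) A path from $X$ to $Y$ that is directed in every member meets $\bC$ by Lemma~\ref{lem:path}(i). A vertex at which it does so is a descendant of $X$, and hence a child of $X$, in every member. So it is not in $\bS$. Conversely, a vertex of $\bC\setminus\bS$ is a child of $X$ in every member. By Lemma~\ref{lem:path}(ii), a path witnessing that it lies in $\bC$ is directed in every member.

(c) If $\bC\subseteq pa(X,\cG)$ for some member $\cG$, then $\bC\subseteq\bS$, and $\bC$ is a clique by $(*)$. Conversely, if $\bC$ is a clique in $\bS$, then Lemma~\ref{lem:parent} with $\bK=\bC$ provides such a member. Now apply \eqref{eq:cause}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}

\begin{proof}
By Lemma~\ref{lem:parent} with $\bK=\emptyset$, choose a member $\cG$ with $pa(X,\cG)=\bP$. Put $\bS^+=\bS\cup\{X\}$. We first check that
\begin{equation}\label{eq:closed}
pa(U,\cG)\subseteq\bP\cup\bS^+\qquad\text{for all }U\in\bS^+.
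\end{equation}
This is clear for $U=X$. Let $U\in\bS$, and let $W\neq X$ be a parent of $U$ in $\cG$. Since $X\to U$ in $\cG$, observation $(*)$ shows that $W$ is adjacent to $X$. The path $(W,U,X)$ is partially directed in $\cG^*$, so Lemma~\ref{lem:parent} with $\bK=\{W,U\}$ gives a member with $W\to X$. Thus $W\in\bP\cup\bS$.

Suppose that $\bC\not\subseteq\bZ$. Take a chordless partially directed path from $X$ to $Y$ whose second vertex lies in $\bC\setminus\bZ$. This vertex is not in $\bP$, and the path contains no other neighbor of $X$, so the path avoids $\bP\cup\bZ$. It is directed in $\cG$ by Lemma~\ref{lem:path}(ii), and hence active.

Conversely, let $\pi$ be a path from $X$ to $Y$ in $\cG$ that is active given $\bP\cup\bZ$, and let $R$ be its last vertex in $\bS^+$. We claim that $\pi(R,Y)$ is directed. This is trivial if $R=Y$. Otherwise its first edge points forward: if not, the vertex after $R$ would lie in $\bP$ by \eqref{eq:closed}, and it is a non-collider or an endpoint of $\pi$. So if the claim fails, $\pi(R,Y)$ has a first collider $Q$, which is a descendant of $R$ and thus of $X$. As $\pi$ is active, a directed path, possibly of length zero, leads from $Q$ to $\bP\cup\bZ$. By acyclicity it avoids $\bP$, so it ends in $\bZ\subseteq\bS^+$. Applying \eqref{eq:closed} backward along it gives $Q\in\bS^+$, contrary to the choice of $R$.

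By the claim, no vertex of $\pi(R,Y)$ is a collider of $\pi$, so none lies in $\bZ$. Prefixing the edge $X\to R$ if $R\neq X$, we get a directed path from $X$ to $Y$ that avoids $\bZ$. It meets $\bC$ by Lemma~\ref{lem:path}(i), so $\bC\not\subseteq\bZ$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local} and Corollary~\ref{cor:algo}}

\begin{proof}
By Theorem~\ref{thm:sep}, the conditions in (a), (b) and (c) say, respectively, that $\bC=\emptyset$, that $\bC\not\subseteq\bS$, and that $\bC$ lies in no $\bM\in\cM$. The subsets of the sets in $\cM$ are exactly the cliques in $\bS$, so these are the three conditions of Theorem~\ref{thm:graph}. Part (d) combines (c) with the negation of (b).

For the corollary, rules~1 and~2 are correct by (a) and (b). If neither applies, then $X$ is a possible or an implicit cause, and by (c) rules~3 and~4 distinguish these correctly.
\end{proof}

\end{document}
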